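# A Swiss Army Knife with Optimal Blades: Request-Driven Coordination of Large Caches Attains the Unique Games Threshold of Every Monotone Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks of caching base stations in which each user reaches at most $d$ stations, and a request earns a gain that is an arbitrary non-decreasing function of the copies in range. For every such metric we identify a constant $\alpha$ and prove two matching results for large caches. First, under stationary Poisson requests, a policy that knows neither popularities nor topology, and communicates only through requests, obtains a fraction $\alpha$ of the optimal gain, up to an additive error that is an arbitrarily small fraction of the peak traffic. It respects hard capacities, does constant amortized work per request, and converges in a polylogarithmic number of cache-filling times. Second, under the Unique Games Conjecture, any larger ratio is NP-hard to achieve, even offline and centrally. The constant equals $1$ for supermodular gains and is $\Theta(\log d/d)$ for the class of all monotone gains. For the hit rate it exceeds the classical ratio $1-(1-1/d)^d$ for every $d\ge2$.

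## I. Introduction

When cells overlap, the value of a copy stored at one base station (BS) depends on what nearby BSs store. If the goal is the hit rate, copies are substitutes and neighbours should diversify. If BSs transmit jointly through coordinated multipoint (CoMP) techniques, copies may be complements and neighbours should agree. Realistic metrics mix the two effects.

Neglia, Leonardi, Ricardo, and Spyropoulos [1] asked whether one efficient distributed policy can offer guarantees for all these metrics. Their policy, $q$LRU-$\Delta$, needs no popularity information and uses only data piggybacked on requests. As its insertion probabilities vanish at suitable relative rates, its steady state solves a relaxation of the allocation problem. This result rests on two modelling approximations and does not bound the convergence time. Its authors liken the policy to a Swiss army knife, which is versatile but need not contain the best tool for any given job.

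We ask what versatility and implicit coordination really cost. For a given metric, how much better could a dedicated polynomial-time algorithm do, if it ran centrally and knew all request rates?

For large caches, bounded overlap, and Poisson requests, we show that it could not improve the worst-case ratio at all, assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\ne\mathrm{RP}$. A single request-driven policy, KNIFE, reaches the threshold of every monotone metric up to a small additive error. Only a local rounding rule, which we call the *blade*, has to be chosen for the metric.

### A. Related work

FemtoCaching [2] established that optimal allocation is NP-hard. It gave the ratio $1-(1-1/d)^d$ for the hit rate when users reach at most $d$ BSs. Greedy guarantees for CoMP delay hold when that metric is submodular [3]. Implicit coordination was introduced in [4] and extended to general gains in [1]. Gibbs sampling reaches the optimal hit rate under logarithmic cooling [5], with no polynomial time bound.

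Adaptive and no-regret policies attain $1-1/e$ for coverage-type gains [6]–[8], and [7], [8] do so for adversarial requests. The method of optimizing a concave relaxation online and then rounding it is developed for a class of submodular gains in [9]. We know of no earlier online policy that beats the ratio of [2] in polynomial time on arbitrary topologies, or that has a tight polynomial-time guarantee for general monotone gains.

Our closest antecedent outside caching is Raghavendra's theorem [10]. It states that, under the UGC [11], a semidefinite program gives the best ratio for every constraint satisfaction problem over a fixed alphabet. A proof of the UGC has recently been announced [12]; we keep it as an explicit hypothesis. In caching, the alphabet is the set of possible cache contents, which is unbounded. Viewed as a Boolean problem, caching has instead one cardinality constraint per BS. Problems with a single global cardinality constraint are studied in [13]–[15], and we use the rounding rule of [13] in a case study.

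Our converse combines minimax duality over Gaussian rounding rules, an idea from [16], [17], with the reduction technique of [18], [10]. The policy builds on sketched matrix multiplicative weights [19], [20]. Message passing can solve Raghavendra's relaxation in polynomially many sweeps over a known instance [21]. Here the instance is unknown and is never stored, so we replace matrix exponentials with random products driven by requests. Related products are analysed in [22].

### B. Paper Contribution

Sect. II presents the model. Sect. III defines the constant $\alpha(\Gamma)$ of a metric $\Gamma$ and describes KNIFE.

Sect. IV proves that, for large caches and Poisson requests, KNIFE attains $\alpha(\Gamma)$ up to an additive error. This part uses no conjecture and neither of the approximations in [1]. Its time and memory bounds do not depend on the catalogue size. The same section proves the matching hardness result under the UGC, which also covers the relaxed problem of [1].

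Sect. V bounds $\alpha$ for the hit rate, for CoMP gains, and for the class of all monotone gains.

## II. Network model

There are $B$ BSs, each able to store $C$ contents from a catalogue of $F$ equal-sized contents. A *copy* is a pair $e=(f,b)$ of a content and a BS. An allocation $x\in\{0,1\}^{F\times B}$ is *feasible* if it places at most $C$ copies at each BS.

A *metric* $\Gamma$ is a nonempty set of non-decreasing functions $g:\{0,1\}^k\to[0,1]$ with $1\le k\le d$ and $g(0)=0$. A request *type* $u$ consists of a content $f$, distinct BSs $b_1,\dots,b_k$, and a gain $g_u\in\Gamma$ of arity $k$. It *involves* the copies $(f,b_i)$ and earns $g_u(x_u)$, where $x_u$ is the restriction of $x$ to those copies. Different channel conditions can be represented by different types.

There are finitely many types, arriving as independent Poisson processes with rates $\lambda_u$. We set
$$G(x)=\sum_u\lambda_ug_u(x_u),\qquad \mathrm{OPT}=\max_{x\text{ feasible}}G(x).$$
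Let $\lambda_e$ be the total rate of the types that involve $e$. Deleting $e$ lowers $G$ by at most $\lambda_e$.

We choose the time unit so that each BS is involved in requests at rate at most $C$. One unit is thus the time needed to fill a cache at peak load, and $G\le\sum_u\lambda_u\le BC$.

A policy is *implicit* if it operates as follows. The BSs know $\Gamma$, $B$, and $C$. They share a clock and a random seed, which acts as an ideal hash function of content names. When a request arrives, the BSs involved learn its type, may exchange messages through the user, and may store the requested content. There is no other communication or insertion. Real arithmetic and hash table operations have unit cost.

## III. KNIFE

### A. Blades

A *blade* is a measurable function
$$\psi:[0,1]\times[0,1]\times\mathbb R^m\to[0,1],$$
for some $m$, such that $\psi(s,\cdot,\cdot)$ is continuous for each $s$.

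A blade imitates a distribution $\mu$ on $\{0,1\}^k$ using only its means $y_i$ and its covariance matrix. Draw $s$ uniformly in $[0,1]$. Let $\zeta_1,\dots,\zeta_k$ be the rows of a $k\times m$ matrix with independent $N(0,\operatorname{Cov}\mu)$ columns. Given these, set $x_i=1$ with probability $\psi(s,y_i,\zeta_i)$, independently for each $i$. Define
$$\operatorname{gain}_\psi(g,\mu)=\mathbb E\,g(x),\qquad \operatorname{load}_\psi(y_i)=\mathbb P(x_i=1).$$
The second quantity depends only on $y_i$. Both are continuous, as one sees by writing the Gaussian columns through $(\operatorname{Cov}\mu)^{1/2}$ and using dominated convergence. Blades can be mixed by splitting the range of $s$.

**Definition III.1.** A blade is *$(a,\delta)$-good* for $\Gamma$ if, for all $g\in\Gamma$, all $\mu$, and all $y$,
$$\operatorname{gain}_\psi(g,\mu)\ge a\,\mathbb E_\mu g-\delta,\qquad \operatorname{load}_\psi(y)\le y+\delta .$$
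The constant $\alpha=\alpha(\Gamma)$ is the supremum of the $a\in[0,1]$ for which an $(a,\delta)$-good blade exists for every $\delta>0$.

Since gains are at most one, an $(\alpha,\delta)$-good blade exists for every $\delta>0$. At an arbitrarily small cost in $\delta$, we may clip $\zeta$ to a large cube and take $\psi$ piecewise constant in $s$ and piecewise linear in $(y,\zeta)$. A blade is then a finite table that does not depend on the network.

### B. Operation

Fix an accuracy $\varepsilon\in(0,1)$ and put
$$\theta=\frac\varepsilon5,\qquad K=\frac4\theta,\qquad \delta=\frac{\theta^3}{d+52}.$$
Take an $(\alpha,\delta)$-good blade $\psi$, and let $\Lambda\ge1$ be the constant of Lemma IV.3. Put
$$W=4dK\Lambda,\quad \eta=\frac{\delta}{2(W+1)^2},\quad \rho=\frac{\delta}{12W},\quad \ell=\lceil\rho^{-2}\rceil .$$
All these depend only on $\Gamma$ and $\varepsilon$. The remaining parameters are $C'=C-\lfloor\theta C\rfloor$ and
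$$\tau_0=\frac8\theta\ln\frac{2BC}{\theta^2},\quad N=\Big\lceil\frac{1+\ln(5BC/\theta)}{\eta}\Big\rceil,\quad \kappa=\frac{\rho^2}{K(2d\Lambda\eta N)^2}.$$

**Counting.** For $\tau_0$ time units, each BS counts the requests for each content, stopping early if it has counted $2C\tau_0$ requests. It then ranks the contents it has seen by count. The first $\lfloor\theta C\rfloor$ copies are *pinned*, and the next $\lceil4C/\theta\rceil$ are *active*. All others are *discarded*.

Let $\mathcal A_b$ be the set of active copies at $b$, and let $n\le5BC/\theta$ be their total number.

**Local scores.** Each active copy $e$ holds two vectors $v_{e,0},v_{e,1}\in\mathbb R^\ell$. These are the rows of a $2n\times\ell$ matrix $V$. For a symmetric $2n\times2n$ matrix $Y$, let $Y_e$ be the principal block of $e$, and $Y_u$ that of the active copies involved in $u$.

For a binary vector $x$, let $\chi(x)$ have entries $\chi_{i,a}=\mathbf 1\{x_i=a\}$ for $a\in\{0,1\}$. Put $M(\mu)=\mathbb E_\mu\chi\chi^\top$. Let $g_u^0$ be $g_u$ with pinned copies set to $1$ and discarded copies set to $0$. With $|\cdot|_1$ the entrywise $\ell_1$ norm, define
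$$h_u(Y)=\max_\mu\big\{\alpha\,\mathbb E_\mu g_u^0-\Lambda|Y_u-M(\mu)|_1\big\},$$
$$c_e(Y)=\min_\mu\big\{\mu(1)+\Lambda|Y_e-M(\mu)|_1\big\}.$$
In $h_u$, the distribution $\mu$ is over the states of the active copies of $u$. In $c_e$, it is over $\{0,1\}$. Both are linear programs of constant size. The function $h_u$ is concave, $c_e$ is convex, and both are $\Lambda$-Lipschitz.

Let $A_u(Y)$ be a symmetric supergradient of $h_u$. For $e\in\mathcal A_b$, let $A_e(Y)$ be $-K$ times a symmetric subgradient of $c_e$ if $\sum_{e'\in\mathcal A_b}c_{e'}(Y)>C'$, and zero otherwise. These matrices vanish outside their blocks and are chosen by fixed rules.

**Learning.** There are $N$ rounds, each lasting $N/(2\kappa)$ time units. Let $V_r$ be the value of $V$ at the end of round $r$, and let $Y_r=V_rV_r^\top$. Each BS keeps its own rows of every $V_r$. During round $r$, put
$$S_u=\eta\sum_{j<r}A_u(Y_j),\qquad S_e=\eta\sum_{j<r}\big(A_e(Y_j)-\delta I_e\big),$$
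where $I_e$ is the identity on the block of $e$. The round proceeds as follows.

1. The entries of $V$ are drawn afresh, independently from $N(0,1/\ell)$.
2. Each request is *used* with probability $1/N$. If a request of type $u$ is used, its BSs exchange the status and the current and stored rows of the copies involved. They compute $S_u$ and perform $V\leftarrow(I+\kappa S_u)V$, which changes only those copies' rows.
3. Between used requests, over a fraction $t$ of the round, the two rows of $e$ are multiplied by $\exp(tS_e/2)$. A BS applies this lazily, using a timestamp.

**Selection.** At time $t_0=\tau_0+N^2/(2\kappa)$, the seed supplies a uniform index $r\in\{1,\dots,N\}$. Independently for each content $f$, it also supplies a uniform $s_f\in[0,1]$ and an $m\times\ell$ standard Gaussian matrix $\Theta_f$. From its rows in $V_r$, each active copy $e=(f,b)$ computes
$$y_e=\min(1,\|v_{e,1}\|^2),\qquad w_e=(1-y_e)v_{e,1}-y_ev_{e,0}.$$
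It is *proposed* with probability $\psi(s_f,y_e,\Theta_fw_e)$, using a private coin.

Each BS selects its pinned copies and its proposed copies, dropping arbitrary proposed copies if there are more than $C'$. It evicts all other contents, and stores each selected content when it is next requested. Before $t_0$, the caches may run any policy.

## IV. Optimality of KNIFE

**Proposition IV.1 [loose statement].** *For every metric $\Gamma$, under Poisson requests and with large caches, KNIFE reaches the ratio $\alpha(\Gamma)$ in polylogarithmic time, up to an additive error $\varepsilon BC$. Under the UGC, every larger ratio is NP-hard to achieve.*

We first give some intuition. The inner products of the vectors describe how often copies should be stored together. Over one round, the many small updates made by requests add up to multiplication by a matrix exponential. The network thereby runs multiplicative weights on a semidefinite program that no BS knows. The blade turns its solution into an allocation, and independent rounding across contents keeps each cache close to its budget.

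Conversely, if no blade reaches a ratio $a$, there are storage prices under which every blade falls short. These prices can be built into a hard network.

### A. Reduction to a concave problem

**Lemma IV.2.** *With probability at least $1-\theta$, the counting phase has the following outcome. Every active copy has $\lambda_e\le K$. Moreover, some allocation $x^\circ$, consisting of the pinned copies and at most $C'$ active copies per BS, has $G(x^\circ)\ge\mathrm{OPT}-2\theta BC$.*

*Proof.* A given BS sees at least $2C\tau_0$ requests with probability at most $e^{-C\tau_0/3}$. A copy with $\lambda_e\ge\theta$ is requested at most $\lambda_e\tau_0/2$ times with probability at most $e^{-\theta\tau_0/8}$, and there are at most $BC/\theta$ such copies. With probability at least $1-\theta$, none of these events occurs.

In that case a copy of rank $j$ has count at most $2C\tau_0/j$, so $\lambda_e\le\max(\theta,4C/j)$. An unseen copy has $\lambda_e<\theta$. Hence active copies have rate at most $K$, and discarded copies have rate at most $\theta$.

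Start from an optimal allocation and delete its discarded copies, at a cost of at most $\theta C$ per BS. If a BS holds $C'+j$ active copies with $j>0$, delete the $j$ least requested. Since $j\le\lfloor\theta C\rfloor$, their total rate is at most $Cj/(C'+j)\le\theta C$. Finally, add the pinned copies. ∎

In the rest of Sects. IV-A to IV-C we condition on such an outcome. Later requests are independent of it.

**Lemma IV.3.** *There is $\Lambda\ge1$, depending only on $\psi,\delta,d$, with the following property. Apply the selection rule to any fixed $V$, and let $Y=VV^\top$. The allocation $x'$ of pinned and proposed copies satisfies, for all types $u$ and active copies $e$,*
$$\mathbb E\,g_u(x'_u)\ge h_u(Y)-(d+2)\delta,\qquad \mathbb P(x'_e=1)\le c_e(Y)+2\delta .$$

*Proof.* Consider at most $d$ active copies of one content. The joint law $P(Y')$ of their proposals depends only on the Gram matrix $Y'$ of their rows, and does so continuously. The matrices $M(\mu)$ form a compact set, and total variation distance is at most one. Hence some $\Lambda$ satisfies, for all $Y'$ and $\mu$,
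$$\|P(Y')-P(M(\mu))\|_{TV}\le\delta+\Lambda|Y'-M(\mu)|_1.\tag{1}$$

When $Y'=M(\mu)$, the $y_e$ are the means of $\mu$ and the Gram matrix of the $w_e$ is $\operatorname{Cov}\mu$. The proposals then follow the experiment of Sect. III-A. Together with (1), this gives the second claim.

For the first claim, extend $\mu$ by the fixed values of the pinned and discarded copies of $u$. The experiment for the extended law differs from ours in two ways. It may omit a pinned copy, which can only lower its gain. It may also include a discarded copy, each with probability $\operatorname{load}_\psi(0)\le\delta$. So the mean of $g_u^0$ under $P(M(\mu))$ is at least $\alpha\mathbb E_\mu g_u^0-(d+1)\delta$. Apply (1) and maximize over $\mu$. ∎

The lemma leads to the concave objective
$$H(Y)=\sum_u\lambda_uh_u(Y)-K\sum_b\Big(\sum_{e\in\mathcal A_b}c_e(Y)-C'\Big)_+ .$$
It has the supergradient $A(Y)=\sum_u\lambda_uA_u(Y)+\sum_eA_e(Y)$. For row indices $i,j$, we have $|A(Y)_{ij}|\le\Delta_{ij}$, where
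$$\Delta_{ij}=\Lambda\sum_{u:\ i,j\text{ in the block of }u}\lambda_u+K\Lambda\,\mathbf 1\{i,j\text{ belong to the same copy}\}.$$
The symmetric matrix $\Delta$ has row sums at most $W$. Therefore both $\Delta$ and $A(Y)$ have operator norm at most $W$. We write $|Y|_\Delta=\sum_{i,j}\Delta_{ij}|Y_{ij}|$.

### B. Requests compute a matrix exponential

Define
$$X_r=\exp\Big(\eta\sum_{j<r}\big(A(Y_j)-\delta I\big)\Big).$$
This matrix depends on the unknown rates, and the policy never forms it.

**Lemma IV.4.** *Conditionally on the rounds before $r$,*
$$\mathbb E\,|Y_r-X_r|_\Delta\le\tfrac\delta2\operatorname{Tr}X_r .$$

The proof is in Appendix A.

### C. Convergence

**Lemma IV.5.** $\ \frac1N\sum_{r=1}^N\mathbb E\,H(Y_r)\ge\alpha G(x^\circ)-2\delta n$.

*Proof.* The case $n=0$ is immediate. Otherwise write $A_r=A(Y_r)$. We use the Golden–Thompson inequality $\operatorname{Tr}e^{S+T}\le\operatorname{Tr}(e^Se^T)$, and the bound $e^T\preceq I+T+T^2$ for $\|T\|\le1$. By the choice of $\eta$, they give
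$$\operatorname{Tr}X_{r+1}\le\operatorname{Tr}X_r+\eta\langle A_r,X_r\rangle-\tfrac{\eta\delta}2\operatorname{Tr}X_r .$$
Also $\langle A_r,X_r\rangle\le\langle A_r,Y_r\rangle+|Y_r-X_r|_\Delta$. Taking expectations, applying Lemma IV.4, and summing over $r$, we obtain
$$\mathbb E\operatorname{Tr}X_{N+1}\le2n+\eta\sum_r\mathbb E\langle A_r,Y_r\rangle.\tag{2}$$

Let $\chi=\chi(x^\circ)$ on the active copies, so that $\|\chi\|^2=n$. Let $t=\chi^\top(\ln X_{N+1})\chi/n$. Then $\operatorname{Tr}X_{N+1}\ge e^t\ge nt-n\ln n+n$. Combining this with (2),
$$\sum_r\mathbb E\langle A_r,\chi\chi^\top-Y_r\rangle\le N\delta n+\frac{n(1+\ln n)}\eta\le2N\delta n .$$
By concavity, the left side is at least $\sum_r\mathbb E[H(\chi\chi^\top)-H(Y_r)]$. Choosing point masses in the definitions of $h_u$ and $c_e$ shows that $H(\chi\chi^\top)\ge\alpha G(x^\circ)$. ∎

### D. Prices that defeat every blade

**Lemma IV.6.** *Let $\alpha<a\le1$. There are $\delta_0>0$, a finite set $\Gamma_0\subseteq\Gamma$, a measure $\omega$ on pairs $(g,\mu)$ with $g\in\Gamma_0$, and a measure $\gamma$ on $[0,1]$, of combined mass one, such that every blade satisfies*
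$$\int\operatorname{gain}_\psi d\omega-\int\operatorname{load}_\psi d\gamma\le a\bar g-\bar y-\delta_0.\tag{3}$$
*Here $\bar g=\int\mathbb E_\mu g\,d\omega\ge\delta_0$ and $\bar y=\int y\,d\gamma$.*

*Proof.* For some $\delta_0>0$, no blade is $(a,3\delta_0)$-good for $\Gamma$. Let $\Gamma_0$ be a finite $\delta_0$-net of $\Gamma$ in the supremum norm. Then no blade is $(a,\delta_0)$-good for $\Gamma_0$.

Let $\mathcal K$ be the disjoint union of $[0,1]$ and the set of pairs $(g,\mu)$ with $g\in\Gamma_0$. It is compact. A blade defines a continuous function on $\mathcal K$, equal to $y-\operatorname{load}_\psi(y)$ on the first part and to $\operatorname{gain}_\psi(g,\mu)-a\mathbb E_\mu g$ on the second.

These functions form a convex set that is disjoint from the open convex set $\{\varphi:\min\varphi>-\delta_0\}$. By the Hahn–Banach and Riesz theorems, a nonzero signed measure separates the two sets. It is nonnegative, because the second set is closed under adding nonnegative functions. Normalizing it gives (3). The blade $\psi=y$ then shows that $\bar g\ge\delta_0$. ∎

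### E. Optimality proof

We can now give the precise statement.

**Proposition IV.1.** *Fix a metric $\Gamma$, and let $\alpha=\alpha(\Gamma)$.*

*(a) Let $\varepsilon\in(0,1)$ and $C\ge20(5/\varepsilon)^5$. In every network of Sect. II, KNIFE selects at time $t_0=O(\log^4(BC))$ a feasible allocation $x$ with*
$$\mathbb E\,G(x)\ge\alpha\,\mathrm{OPT}-\varepsilon BC .$$
*Its expected total gain by time $t\ge t_0$ is at least $(t-t_0)(\alpha\,\mathrm{OPT}-\varepsilon BC)-BC$. Each BS uses $O(C\log(BC))$ words of memory, and $O(1)$ expected amortized operations and message words per request. The hidden constants depend only on $\Gamma$ and $\varepsilon$.*

*(b) Assume the UGC, and let $\alpha<a\le1$. There is $\sigma>0$ such that the following problem is NP-hard for every fixed integer $C_0\ge1$. Given a network with $C\ge C_0$, its rates, and a number $Q\ge\sigma BC$, distinguish $\mathrm{OPT}\ge Q$ from $\mathrm{OPT}\le aQ$. The problem remains NP-hard if OPT is taken over random allocations that meet the capacities only in expectation.*

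*Proof of (a).* Condition on the outcome of Lemma IV.2, on the chosen round $r$, and on $V_r$. Proposals at one BS concern different contents, so they are independent. Their number has standard deviation at most $\frac12\sqrt{|\mathcal A_b|}$. By Lemma IV.3, the expected number dropped at $b$ is therefore at most
$$\Big(\sum_{e\in\mathcal A_b}c_e(Y_r)-C'\Big)_++2\delta|\mathcal A_b|+\tfrac12\sqrt{|\mathcal A_b|}.$$
Each dropped copy costs at most $K$. Averaging over $r$ and $V_r$, Lemmas IV.3 and IV.5 give
$$\mathbb E\,G(x)\ge\alpha G(x^\circ)-\big[2(1+K)\delta n+(d+2)\delta BC\big]-B\sqrt{20C/\theta^3}.$$
The bracket is at most $(d+52)\delta BC/\theta^2=\theta BC$. The last term is at most $\theta BC$ because $C\ge20/\theta^5$. Lemma IV.2 contributes a further $2\theta BC$, and its failure event costs at most $\theta BC$. The total loss is at most $5\theta BC=\varepsilon BC$.

After $t_0$, at most $BC$ requests find a selected copy missing. This gives the cumulative bound.

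For the resources, note that $\tau_0$ and $N$ are $O(\log(BC))$, and that $1/\kappa=O(N^2)$. A BS stores $O(C\tau_0)$ counters and $O(CN)$ vectors of constant length. A used request costs $O(N)$, and a request is used with probability $1/N$. Starting and ending a round costs $O(|\mathcal A_b|)$. This can be charged to requests, because every active copy was requested during counting and each round lasts longer than $\tau_0$. ∎

The proof of (b) is in Appendix B.

Part (b) also constrains online policies, since requests can be simulated. Let $a'>\alpha$, and assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. For sufficiently small $\varepsilon$, no policy with polynomial total computation can reach expected gain $a'\,\mathrm{OPT}-\varepsilon BC$ on all networks with large caches. In particular, if $\alpha<1$, no efficiently computable tuning of $q$LRU-$\Delta$ approaches the optimum on all networks within polynomially many requests.

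## V. Case studies

### A. Hit rate maximization

Let $\Gamma_d^{\rm hit}$ consist of the functions $x_1\vee\dots\vee x_k$ with $k\le d$. Put $r_d=1-(1-1/d)^d$.

**Proposition V.1.** *For every $d\ge2$, $\alpha(\Gamma_d^{\rm hit})>r_d$. Moreover $\alpha(\Gamma_2^{\rm hit})\ge0.925$, whereas $r_2=0.75$. The numerical bound relies on a computer-assisted estimate from [13].*

*Proof.* Let $\Phi$ be the standard normal distribution function. For $h>0$, define
$$\psi_h(y,\zeta)=\Phi\Big(\frac{\sqrt{y(1-y)+h^2}\,\Phi^{-1}(y)-\zeta}{h}\Big),$$
extended continuously to $y\in\{0,1\}$. This blade adds independent $N(0,h^2)$ noise to $\zeta$ and compares the result with its $y$-quantile. Its load is exactly $y$.

Padding with zero coordinates, we may assume arity $d$. Let $t=\sum_iy_i$. The blade $\psi=y$ has gain at least $1-(1-t/d)^d$, while $\mathbb E_\mu g\le\min(1,t)$. Its ratio is therefore at least $r_d$, with equality only at the uniform law $\mu^*$ on the unit vectors. Outside any neighbourhood of $\mu^*$, the ratio exceeds $r_d$ by a fixed margin. This follows from strict concavity for $t\le\frac12$, and from compactness for $t\ge\frac12$.

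At $\mu^*$, the noisy Gaussians used by $\psi_1$ are nondegenerate and negatively correlated. Gaussian orthant probabilities increase strictly with each correlation [23]. So $\psi_1$ misses with probability less than $(1-1/d)^d$, and its ratio exceeds $r_d$ by a fixed margin near $\mu^*$. Mixing a small weight of $\psi_1$ into $\psi=y$ proves the first claim.

Now let $d=2$. As $h\to0$, the bit produced by $\psi_h$ differs from the noiseless one with probability tending to zero, uniformly in $y$. Indeed, this probability is at most $2\min(y,1-y)$, and convergence is uniform on compact subsets of $(0,1)$. The noiseless rule produces $x_1\ne x_2$ with probability at least $0.85\,\mu(x_1\ne x_2)$ [13, Sect. 5]. Finally,
$$x_1\vee x_2=\tfrac12\big(x_1+x_2+|x_1-x_2|\big),$$
and $\mu(x_1\ne x_2)\le y_1+y_2$. The ratio is thus at least $1.85/2$. ∎

### B. Joint transmission with CoMP

Proposition IV.1 applies to normalized delay savings with arbitrary signal-to-noise ratios, provided that an additional copy never increases the delay. Two cases have simple blades.

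If all gains are submodular, the blade $\psi=y$ gives $\alpha\ge1-1/e$. This is because independent rounding retains that fraction of the value of any distribution with the same marginals [24].

If all gains are supermodular, then $\alpha=1$. An example is a scheme that pays off only when every BS of a cooperating cluster holds the content. For supermodular $g$, the rule $x_i=\mathbf 1\{s\le y_i\}$ maximizes $\mathbb E g$ among laws with the given marginals [25]. Its continuous version $\min(1,(y-s)_+/h)$ is $(1,dh)$-good. With large caches, KNIFE therefore comes within $\varepsilon BC$ of the optimum on every topology.

### C. Arbitrary gains

Let $\Gamma_d^{\rm all}$ contain every gain function allowed in Sect. II. The next result determines, up to a constant factor, the threshold of a fully general policy.

**Proposition V.2.** *For every $d\ge2$,*
$$\frac{\ln d}{12\,d}\le\alpha(\Gamma_d^{\rm all})\le\frac{24\log_2d}{d}.$$
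*The lower bound is achieved by the blade $\psi(s,y)=\min\{1,(y/2s)^2\}$.*

The proof is in Appendix C.

## VI. Discussion and conclusions

For monotone gains, bounded overlap, large caches, and Poisson requests, KNIFE matches the Unique Games threshold of every metric up to an additive error. It does so without knowing the demand, and without any communication outside requests.

The result concerns what is achievable in principle. Its constants are large, we have not tuned or simulated the policy, and for a general metric we prove only that a suitable blade exists. The additive error is measured against peak traffic, so the guarantee is informative when OPT is not a vanishing fraction of that traffic. The hard networks have unrestricted topology, and geometric layouts may admit better ratios.

Restarting the learning phase periodically handles popularities that stay constant for periods much longer than $t_0$. Adversarial requests, small caches, and heterogeneous content sizes are not covered by our analysis.

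## Appendix A. Proof of Lemma IV.4

Write $X=X_r=e^S$, so that $S=\sum_u\lambda_uS_u+\sum_eS_e$. Let $t\in[0,1]$ be the elapsed fraction of the round. On this scale, used requests of type $u$ arrive at rate $\lambda_u/(2\kappa)$.

We have $V(t)=Z_t\Xi$, where $\Xi$ is the initial Gaussian matrix and $Z_t$ is the product of the updates. The two are independent. The mean of $Z_t$ and its second moment $\Sigma_t=\mathbb E Z_tZ_t^\top$ satisfy
$$\frac{d}{dt}\mathbb E Z_t=\tfrac12S\,\mathbb E Z_t,\qquad \frac{d}{dt}\Sigma_t=\tfrac12(S\Sigma_t+\Sigma_tS)+\tfrac\kappa2\mathcal N(\Sigma_t),$$
where $\mathcal N(T)=\sum_u\lambda_uS_uTS_u$. In particular, $Z=Z_1$ has mean $X^{1/2}$.

*The noise operator.* Put $v=K(2d\Lambda\eta N)^2$. Each $S_u$ has norm at most $2d\Lambda\eta N$, and each active copy has rate at most $K$. Hence $\mathcal N(I)\preceq vI$. We claim that, in every Schatten norm,
$$\|\mathcal N(T)\|_p\le v\|T\|_p\qquad(T\succeq0,\ 1\le p\le\infty).\tag{4}$$
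Let $(a_j)$ and $(b_i)$ be orthonormal eigenbases of $T$ and $\mathcal N(T)$. The eigenvalues of $\mathcal N(T)$ are obtained from those of $T$ by applying the nonnegative matrix with entries $\sum_u\lambda_u(b_i^\top S_ua_j)^2$. Its row sums are $b_i^\top\mathcal N(I)b_i\le v$, and its column sums are $a_j^\top\mathcal N(I)a_j\le v$. Its norm on $\ell_p$ is thus at most $v$, which proves (4).

*The second moment.* Let $\mathcal P_t(T)=e^{tS/2}Te^{tS/2}$. Iterating the variation of constants formula gives
$$\Sigma_1=\sum_{j\ge0}\Big(\frac\kappa2\Big)^j\int_{t_0+\dots+t_j=1}\mathcal P_{t_j}\mathcal N\,\mathcal P_{t_{j-1}}\cdots\mathcal N\,\mathcal P_{t_0}(I),$$
where the simplex has volume $1/j!$. Since $\|e^{tS/2}\|_{2/t}=(\operatorname{Tr}X)^{t/2}$, Hölder's inequality yields
$$\|\mathcal P_t(T)\|_{1/(t'+t)}\le(\operatorname{Tr}X)^t\,\|T\|_{1/t'}\qquad(t'+t\le1).$$
Start from $\|I\|_\infty=1$ and alternate this bound with (4). The $j$th integrand then has trace at most $v^j\operatorname{Tr}X$. As $\kappa v=\rho^2\le1$, we conclude that
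$$\mathbb E\|Z\|_F^2\le e^{\rho^2/2}\operatorname{Tr}X\le(1+\rho^2)\operatorname{Tr}X .$$
Subtracting the squared norm of the mean gives $\mathbb E\|Z-X^{1/2}\|_F^2\le\rho^2\operatorname{Tr}X$.

*The entrywise error.* Let $z_i$ and $\bar z_i$ be the rows of $Z$ and $X^{1/2}$. Then
$$|\langle z_i,z_j\rangle-X_{ij}|\le\|z_i-\bar z_i\|\|z_j\|+\|\bar z_i\|\|z_j-\bar z_j\|.$$
Using $\|\Delta\|\le W$ and the Cauchy–Schwarz inequality,
$$\mathbb E|ZZ^\top-X|_\Delta\le(1+\sqrt2)\,W\rho\operatorname{Tr}X .$$
Given $Z$, the entry $(Y_r)_{ij}$ has mean $\langle z_i,z_j\rangle$ and variance at most $2\|z_i\|^2\|z_j\|^2/\ell$. Therefore
$$\mathbb E|Y_r-ZZ^\top|_\Delta\le\sqrt2\,\rho W\,\mathbb E\|Z\|_F^2\le2\sqrt2\,W\rho\operatorname{Tr}X .$$
The two bounds add up to at most $6W\rho\operatorname{Tr}X=\frac\delta2\operatorname{Tr}X$. ∎

## Appendix B. Proof of Proposition IV.1(b)

We use two external statements.

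*Unique Games Conjecture* ([11]; for the regular form see [14, Conjecture 2.7]). A game is a biregular bipartite graph on $(\mathcal V,\mathcal W)$ with a permutation $\pi_{vw}$ of $[R]$ on each edge. A labelling $L$ satisfies an edge if $L(v)=\pi_{vw}(L(w))$. For every $\xi>0$ there is $R$ for which the following two cases are NP-hard to distinguish. In the YES case, some labelling satisfies at least a fraction $1-\xi$ of the edges. In the NO case, none satisfies more than a fraction $\xi$.

*Invariance principle* [26, Sect. 3]. For all $d,D$ and $\beta,\epsilon>0$ there is $\tau>0$ with the following property. Let $\mu$ be a law on $\{0,1\}^k$, $k\le d$, whose nonzero atoms have mass at least $\beta$. Let $z$ and $\zeta$ be $k\times R$ matrices with independent columns, of laws $\mu$ and $N(0,\operatorname{Cov}\mu)$ respectively. Let $P_1,\dots,P_k$ be multilinear polynomials of degree at most $D$, such that each $P_i(z_i-y_i\mathbf 1)$ has variance at most $1$ and all influences at most $\tau$. If $\Psi$ is 1-Lipschitz in each coordinate, then
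$$\big|\mathbb E\,\Psi\big((P_i(z_i-y_i\mathbf 1))_i\big)-\mathbb E\,\Psi\big((P_i(\zeta_i))_i\big)\big|\le\epsilon .$$

**Parameters.** Take the objects of Lemma IV.6, and put $\epsilon=\delta_0/12$ and $\nu=\epsilon/d$. Choose $D$ with $2d(1-\nu)^D\le\epsilon$. Identify a point $y\in[0,1]$ with the law Bernoulli$(y)$. Choose $\beta>0$ so that the laws having an atom of mass in $(0,\beta)$ have combined measure at most $\epsilon$ under $\omega$ and $\gamma$. This is possible because these sets decrease to the empty set as $\beta\to0$. Take $\tau$ from the invariance principle, and set $\xi=\min\{\epsilon/d,\ \epsilon\tau^2/(4dD)\}$.

**Step 1: one content with storage prices.** Given a game, an *assignment* is a family of functions $x_w:\{0,1\}^R\to[0,1]$, for $w\in\mathcal W$. A tilde denotes multilinear extension, and $(z\circ\pi)_j=z_{\pi(j)}$.

Given $(g,\mu)$ of arity $k$, perform the following test. Draw a uniform $v\in\mathcal V$ and independent uniform neighbours $w_1,\dots,w_k$. Draw a $k\times R$ matrix $z$ with independent columns of law $\mu$. Obtain $z'$ by replacing each entry of row $i$, independently with probability $\nu$, by a fresh Bernoulli$(y_i)$ bit. Define
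$$\operatorname{Val}(x)=\int\mathbb E\,\tilde g\big(x_{w_1}(z'_1\circ\pi_{vw_1}),\dots,x_{w_k}(z'_k\circ\pi_{vw_k})\big)\,d\omega,$$
$$\operatorname{Cost}(x)=\int\mathbb E_{w,\ z\sim\mathrm{Bernoulli}(y)^R}\,x_w(z)\,d\gamma .$$
In the YES case, the assignment $x_w(z)=z_{L(w)}$ has
$$\operatorname{Cost}=\bar y,\qquad \operatorname{Val}\ge\bar g-d(\xi+\nu)\ge\bar g-2\epsilon.\tag{5}$$

**Step 2: the NO case.** We show that every assignment satisfies
$$\operatorname{Val}(x)-\operatorname{Cost}(x)\le a\bar g-\bar y-8\epsilon.\tag{6}$$
Let $x_v(z)$ be the average of $x_w(z\circ\pi_{vw})$ over the neighbours $w$ of $v$. Define the blade
$$\psi_v(y,\zeta)=\operatorname{clip}_{[0,1]}\tilde x_v\big(y\mathbf 1+(1-\nu)\zeta\big),\qquad\zeta\in\mathbb R^R.$$
Given $v$ and $z$, the arguments of $\tilde g$ in the test are independent, with means $\psi_v(y_i,z_i-y_i\mathbf 1)$. Similarly, $\psi_v(y,z-y\mathbf 1)$ has the same mean as $x_v(z)$ under Bernoulli$(y)^R$. So $\operatorname{Val}-\operatorname{Cost}$ is the average over $v$ of the left side of (3) for $\psi_v$, with the Gaussian rows $\zeta_i$ replaced by $z_i-y_i\mathbf 1$. It suffices to show that this replacement changes the average by at most $4\epsilon$.

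For a function $\phi:\{0,1\}^R\to[0,1]$, write $\tilde\phi(y\mathbf 1+t)=\sum_J\hat\phi_y(J)\prod_{j\in J}t_j$. Define the low-degree influences
$$\operatorname{Inf}_{y,j}(\phi)=\sum_{J\ni j,\ |J|\le D}\hat\phi_y(J)^2\,(y(1-y))^{|J|}.$$
They are convex in $\phi$, each is at most $1$, and their sum over $j$ is at most $D$. Call $v$ *$y$-bad* if $\operatorname{Inf}_{y,j}(x_v)>\tau$ for some $j$.

Fix $y$, and label each $y$-bad $v$ with such a $j$. By convexity, at least a fraction $\tau/2$ of its neighbours $w$ have influence at least $\tau/2$ at coordinate $\pi_{vw}^{-1}(j)$. Each $w$ has at most $2D/\tau$ coordinates of influence at least $\tau/2$. Label it with one of them at random, if there is any. This satisfies an expected fraction at least $\mathbb P(v\text{ is }y\text{-bad})\,\tau^2/(4D)$ of the edges. Hence, for every $y$,
$$\mathbb P(v\text{ is }y\text{-bad})\le4D\xi/\tau^2\le\epsilon/d .$$

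Now suppose that $\mu$ has no atom of mass in $(0,\beta)$, and that $v$ is not $y_i$-bad for any $i$. Truncate each polynomial $\tilde x_v(y_i\mathbf 1+(1-\nu)t)$ at degree $D$. The removed part has $L^2$ norm at most $(1-\nu)^D$ under both input laws, so truncation costs at most $\epsilon$ in total. The invariance principle, with $\Psi=\tilde g\circ\operatorname{clip}$, costs another $\epsilon$. The same argument applies to the load, with $k=1$ and $\Psi=\operatorname{clip}$.

The excluded laws and the bad vertices each contribute at most $\epsilon$. The total is $4\epsilon$, and (6) follows from (3).

**Step 3: from prices to BSs.** The functional Val is determined by the game and by the weights of the pairs $(g,z')$. Likewise, Cost is determined by the weights of the strings $z$. These are finitely many constants that do not depend on the game. Round the former down to rationals and the latter up to positive rationals, changing each family by at most $\epsilon$ in total. Inequality (6) is preserved.

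Taking a large constant common denominator, we can write
$$\operatorname{Cost}(x)=p\sum_{w,z}n_z\,x_w(z),$$
where the $n_z\ge d^2/\epsilon$ are constant integers, $p\le\epsilon$, and $1/p=O(|\mathcal W|)$.

Create a group of $n_z$ BSs for each pair $(w,z)$, and let $B$ be the total number of BSs. A set $x$ of BSs defines an assignment, in which $x_w(z)$ is the fraction of the group that lies in $x$. Its cost is $p|x|$.

Define a request pattern for one content as follows. Run the test with the rounded weights, and replace each queried pair by an independent uniform BS of its group. Omit the outcomes in which two BSs coincide. The resulting gain $G_0(x)$ lies between $\operatorname{Val}(x)-\epsilon$ and $\operatorname{Val}(x)$. From (5) and (6) we obtain:

- In the YES case, some set $x^*$ has $p|x^*|\le\bar y+\epsilon$ and $G_0(x^*)\ge\bar g-4\epsilon$.
- In the NO case, every set $x$ has $G_0(x)\le p|x|+a\bar g-\bar y-8\epsilon$.

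**Step 4: from one content to large caches.** Fix rationals $y^*\in[\bar y+\epsilon,\bar y+2\epsilon]$ and $g^*\in[\bar g-5\epsilon,\bar g-4\epsilon]$. Note that $g^*>0$. Let $k_0=\lceil y^*/p\rceil$, so that $pk_0\le\bar y+3\epsilon$.

Identify the BSs with $\mathbb Z_B$. For each $j\in\mathbb Z_B$, create $C_0$ contents whose request pattern is the above one shifted by $j$. Thus $F=BC_0$. Set $C=k_0C_0$.

In the YES case, store each content of shift $j$ on $x^*+j$. Every BS receives $C_0|x^*|\le C$ copies, and the gain is at least $Fg^*$.

In the NO case, consider any allocation, possibly random, with at most $BC=k_0F$ copies in expectation. Summing over contents, its expected gain is at most
$$F(pk_0+a\bar g-\bar y-8\epsilon)\le F(a\bar g-5\epsilon)\le aFg^* .$$

By symmetry, every BS sees the same request rate, which is at most $dF/B=dC_0$. Multiplying all rates by $k_0/d$ gives the normalization of Sect. II and the threshold $Q=(g^*/d)BC$. The construction has polynomial size, and $\sigma=g^*/d$ does not depend on $C_0$. ∎

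## Appendix C. Proof of Proposition V.2

**Lower bound.** The blade has load at most $\int_0^\infty\min\{1,(y/2s)^2\}\,ds=y$. Since $g=\int_0^1\mathbf 1\{g>t\}\,dt$, it is enough to treat Boolean $g$. We view binary vectors as sets and ignore coordinates with $y_i=0$.

Let $P=\mathbb E_\mu g>0$ and $s_0=P\ln d/(10d)$. Call coordinate $i$ *small* if $y_i<2s_0$, and give it the weight
$$l_i=1+2\ln(2s_0/y_i).$$
Other coordinates have weight zero. Since $t(1-2\ln t)\le2e^{-1/2}$ on $(0,1]$, we have $y_il_i\le2.5\,s_0$. A set drawn from $\mu$ therefore has expected weight at most $(P\ln d)/4$. By Markov's inequality, the family $\mathcal F$ of sets with $g=1$ and weight at most $(\ln d)/2$ has $\mu(\mathcal F)\ge P/2$.

Condition on a value $0<s\le s_0$. The blade selects every coordinate that is not small, and selects each small $i$ independently with probability at least $e^{-l_i}$. Each set of $\mathcal F$ is thus entirely selected with probability at least $d^{-1/2}$. Each also has at most $(\ln d)/2$ small coordinates.

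If some set of $\mathcal F$ has no small coordinate, the conditional gain is $1$. Otherwise, take a maximal subfamily whose small parts are pairwise disjoint, and let $J$ be its size. Every set of $\mathcal F$ meets one of these small parts, so
$$\frac P2\le J\cdot\frac{\ln d}2\cdot2s_0,\qquad\text{that is,}\qquad J\ge\frac{5d}{\ln^2d}.$$
The $J$ sets are selected independently. The conditional gain is therefore at least $1-\exp(-5\sqrt d/\ln^2d)\ge1-e^{-2}$. Integrating over $s\le s_0$ gives
$$\operatorname{gain}_\psi(g,\mu)\ge(1-e^{-2})s_0\ge\frac{P\ln d}{12d}.$$

**Upper bound.** We use pairwise independence to make the covariance useless, as in [27]. The bound is trivial unless $d/(4\log_2d)>6$. In that case choose a prime $q$ between $d/(4\log_2d)$ and twice that number. Let $h=\lceil\log_2q\rceil$, so that $h\le q$ and $hq\le d$.

The coordinates are the points of $\{1,\dots,h\}\times\mathbb F_q$. There are $q^2$ *lines* $\{(i,a_0+a_1i):1\le i\le h\}$ and $h$ *columns* $\{i\}\times\mathbb F_q$. Let $g$ indicate that a set contains a line. Let $\mu$ give mass $(q+1)^{-2}$ to each line and each column, and the remaining mass to the empty set.

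Every point lies on $q$ lines and one column. Every two distinct points lie on exactly one common line or column. So $\mu$ is pairwise independent with means $y=1/(q+1)$, and $\mathbb E_\mu g\ge q^2/(q+1)^2$.

Take any $(\alpha,\delta)$-good blade. The rows $\zeta_i$ are independent and identically distributed. Given $s$, the output bits are therefore independent with a common mean $p_s$, and $\mathbb E\,p_s\le y+\delta$. A union bound over lines gives
$$\operatorname{gain}_\psi(g,\mu)\le\mathbb E\min(1,q^2p_s^h)\le q^{2/h}\,\mathbb E\,p_s\le4(y+\delta).$$
Letting $\delta\to0$, we obtain $\alpha\le4(q+1)/q^2\le6/q\le24\log_2d/d$. ∎
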